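# Centering the Weights: A Short Proof of the Error Bound for the Generalized-activated Weighting Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized-activated weighting operator of Lyu, Yang, Yan and Li estimates the value of a state by averaging Q-values with non-decreasing weights. Their main theorem bounds its distance from the max operator, and their proof passes through an auxiliary operator and an entropy estimate. We prove a sharper bound with one chain of inequalities, using only the definition of a weighted mean and $1+x\le e^x$. We also correct a sign in the printed statement. A second centering argument proves their bias comparison for TD3, GD3 and DDPG, and shows that their condition on the activation function always holds.

## 1. Introduction

Actor-critic methods for continuous control train the critic toward an estimate of the value of the next state. DDPG (Lillicrap et al., 2015) uses an approximately maximizing action and tends to overestimate. TD3 (Fujimoto et al., 2018) uses the smaller of two critics and may underestimate.

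Lyu et al. (2021) instead average the Q-values with weights $g(Q)$, where $g$ is non-decreasing. This gives the algorithms GD2 and GD3. Their main result, Theorem 1, bounds the gap between this average and the maximum. They apply it to value iteration (Theorem 2) and to estimation bias (Theorem 3). We keep this numbering and refer throughout to the arXiv version.

The original proof of Theorem 1 introduces a "log-sum-$g$" operator and writes its difference from the weighted average as a differential entropy plus a remainder. It bounds these two terms, and then compares the auxiliary operator with the maximum using the monotonicity of $g$. We replace these steps with one fact: *the weighted deviations from a weighted mean integrate to zero.*

This paper makes three contributions.

- We prove Theorem 1 in one displayed line, with no auxiliary operator, entropy or monotonicity. The dependence on the volume of the action space improves from linear to logarithmic.
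- We show that the printed term $+\ln F$ in Theorem 1 makes the statement false. The correct term is $-\ln F$, which is what the original proof yields and what the original Theorem 2 uses.
- We prove Theorem 3 for every activation function in the setting of its original proof, without the intermediate comparison of GD3 with GD2.

Section 2 reviews earlier proofs and Section 3 fixes notation. Section 4 proves the main theorem, Section 5 treats bias, Section 6 gives counterexamples that explain our formulations, and Section 7 concludes.

## 2. Related Work

Exponential weights give the Boltzmann softmax operator, studied for finite action sets by Asadi and Littman (2017) and Song et al. (2018). With $n$ actions and inverse temperature $\beta$, it lies within $(\ln n)/\beta$ of the maximum (Pan et al., 2019). Jeong and Lee (2024) derive this from the convexity of log-sum-exp. Pan et al. (2020) treat continuous actions by introducing the volume $F$ of the near-optimal set. Lyu et al. (2021) extend that analysis to general activations, and theirs is the only earlier proof of the general theorem that we know. Our use of $F$ comes from these two papers.

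That monotone reweighting raises a mean is a case of Chebyshev's classical integral inequality. It is used in reinforcement learning by Frans et al. (2025) and Haldar et al. (2026), among others. We include its standard proof where we need it.

The closest argument to ours is in Whitehouse et al. (2025, proof of Lemma A.1). They obtain the finite softmax bound by applying Jensen's inequality under the softmax weights, which then cancel exactly. The middle of our chain is the tangent-line form of that step, and we do not claim the device as new. Our observation is that exact cancellation is unnecessary. An upper bound on $g(Q)e^{-\beta Q}$ suffices, and the constant $T(Q^*)$ of Lyu et al. supplies precisely such a bound.

## 3. Preliminaries

Consider a Markov decision process with bounded reward $r$, transition kernel $p$ and discount factor $\gamma\in[0,1)$. The action space $\mathcal A\subset\mathbb R^d$ has volume $0<|\mathcal A|<\infty$. All functions are measurable, and all value functions and critics are bounded. A maximum that is not attained is read as a supremum. The optimal value functions satisfy
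$$Q^*(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$

An *activation function* is a non-decreasing function $g$ on an interval containing the values of the critic $Q$. The weights $g(Q(s,\cdot))$ are understood to be non-negative, with finite positive integral. We suppress the parameters of $g$.

## 4. Generalized-activated Weighting Operator

### 4.1 What does the definition already give?

**Definition 1** (Lyu et al., 2021). The generalized-activated weighting operator is
$$GA_g(Q(s,\cdot))=\frac{\int_{\mathcal A}g(Q(s,a))\,Q(s,a)\,da}{\int_{\mathcal A}g(Q(s,a))\,da}.$$

Fix a state $s$ and write
$$q(a)=Q(s,a),\qquad w(a)=g(q(a)),\qquad m=\max_a q(a),\qquad v=GA_g(q).$$
Then Definition 1 says exactly that
$$\int_{\mathcal A}w\,(v-q)\,da=0.\tag{1}$$

### 4.2 Theoretical Analysis

Lyu et al. assume $g(q)\ge e^{\beta q}$ and define $T=T(Q^*)$ as the maximum of $\frac1\beta\ln g(q)-q$. Their hypothesis therefore gives
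$$e^{\beta q(a)}\le w(a)\le e^{\beta(q(a)+T)}\qquad\text{for all }a\in\mathcal A.\tag{2}$$

**Theorem 1.** *Let $\beta>0$ and $\epsilon>0$, and assume (2). Let $F=F(Q,s,\epsilon)$ be the volume of $\mathcal C=\{a\in\mathcal A: q(a)\ge m-\epsilon\}$. Then*
$$0\;\le\;\max_aQ(s,a)-GA_g(Q(s,\cdot))\;\le\;\epsilon+T+\frac1\beta\ln\frac{|\mathcal A|}{F}\;\le\;\epsilon+T+\frac{|\mathcal A|-1-\ln F}{\beta},$$
*where the upper bounds are $+\infty$ if $F=0$.*

*Proof.* Since $q\le m$ and $w>0$, we have $v\le m$. In the other direction,
$$\boxed{\,Fe^{\beta(m-\epsilon)}\le\int_{\mathcal A}w\,da=\int_{\mathcal A}w\,\bigl(1+\beta(v-q)\bigr)\,da\le\int_{\mathcal A}w\,e^{\beta(v-q)}\,da\le|\mathcal A|\,e^{\beta(v+T)}.\,}$$
The four steps use, in order, the lower bound in (2) on $\mathcal C$, identity (1), the inequality $1+x\le e^x$, and the upper bound in (2). Taking logarithms gives the first upper bound. The second follows from $\ln|\mathcal A|\le|\mathcal A|-1$. ∎

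**Remark 1:** The last expression in Theorem 1 is the bound of Lyu et al. with the sign of $\ln F$ corrected. When $F\ge1$, it also implies their bound as printed. When $F<1$, the printed bound can fail (Section 6.1). Taking $g(x)=e^{\beta x}$ and $T=0$ recovers Theorem 1 of Pan et al. (2020).

**Remark 2:** The logarithmic bound is strictly smaller whenever $F>0$ and $|\mathcal A|\ne1$. For $\mathcal A=[-1,1]^d$, it replaces $2^d-1$ by $d\ln2$. The proof applies unchanged to any finite measure on the actions and to any weights satisfying (2), monotone or not.

The usual contraction argument carries the improvement over to value iteration. Starting from $V_0$, set
$$Q^{(k)}(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}V_{k-1}(s'),\qquad V_k(s)=GA_g(Q^{(k)}(s,\cdot)).$$

**Theorem 2** (Value iteration). *Let $\beta,\epsilon>0$. Suppose that, for $1\le k\le t$, condition (2) holds for $Q^{(k)}$ at every state and $F_k=\inf_sF(Q^{(k)},s,\epsilon)>0$. Then*
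$$\|V_t-V^*\|_\infty\le\gamma^t\|V_0-V^*\|_\infty+\sum_{k=1}^t\gamma^{t-k}\delta_k,\qquad\delta_k=\epsilon+T+\frac1\beta\ln\frac{|\mathcal A|}{F_k}.$$

*Proof.* By Theorem 1, at every state,
$$|V_k(s)-V^*(s)|\le\delta_k+\bigl|\max_aQ^{(k)}(s,a)-\max_aQ^*(s,a)\bigr|\le\delta_k+\gamma\|V_{k-1}-V^*\|_\infty.$$
Take the supremum over $s$ and iterate. ∎

**Remark 3:** The bound in the original Theorem 2 follows from $\ln|\mathcal A|\le|\mathcal A|-1$ and $\sum_k\gamma^{t-k}\le1/(1-\gamma)$. The second step, here as in the original proof, requires $\epsilon+T+(|\mathcal A|-1)/\beta\ge0$. This holds whenever $|\mathcal A|\ge1$.

## 5. Bias alleviation with generalized-activated weights

Fix an actor $\pi$, two critics $Q_1,Q_2$ and a distribution of states. The bias of a value estimator $\mathcal T$ is
$$\mathrm{bias}(\mathcal T)=\mathbb E_s\bigl[\mathcal T(s)-Q^{\mathrm{true}}(s,\pi(s))\bigr].$$
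As in the original proofs, all estimators are compared at the same actor, so it is enough to compare the means $\mathbb E_s[\mathcal T(s)]$. For the second actor of GD3, exchange the roles of the critics.

Clipping the target noise at $c$ confines actions to the window
$$\mathcal A_c(s)=\{a\in\mathcal A:\|a-\pi(s)\|_\infty\le c\},$$
which is assumed to have positive volume. In this section $GA_g$ is taken over this window. The actor is a *local maximizer* in the sense used by Lyu et al. in the proof of their Corollary 1:

**Condition L.** There is $c>0$ such that $Q_1(s,a)\le Q_1(s,\pi(s))$ for every state $s$ and every $a\in\mathcal A_c(s)$.

We fix such a $c$.

### 5.1 One critic

The two estimators are $\mathcal T_{DDPG}(s)=Q_1(s,\pi(s))$ and $\mathcal T_{GD2}(s)=GA_g(Q_1(s,\cdot))$.

**Corollary 1.** *Under Condition L, $\mathrm{bias}(\mathcal T_{GD2})\le\mathrm{bias}(\mathcal T_{DDPG})$.*

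*Proof.* $\mathcal T_{GD2}(s)$ is an average of numbers that are at most $\mathcal T_{DDPG}(s)$. ∎

### 5.2 Two critics

Let $\hat Q=\min(Q_1,Q_2)$, and let $\nu_s$ be the law of the noisy target action on $\mathcal A_c(s)$. Averaging over this noise, the estimators are
$$\mathcal T_{TD3}(s)=\int\hat Q(s,a)\,\nu_s(da),\qquad\mathcal T_{GD3}(s)=GA_g(\hat Q(s,\cdot)).$$
The original proof evaluates the TD3 term as a uniform average. Part (i) below is therefore the original theorem, with "some" activations strengthened to "every". Part (ii) is a supplement covering the clipped Gaussian noise used in practice.

**Theorem 3** (Bias comparison). *Under Condition L,*
$$\mathrm{bias}(\mathcal T_{TD3})\le\mathrm{bias}(\mathcal T_{GD3})\le\mathrm{bias}(\mathcal T_{DDPG})$$
*holds in each of the following cases.*

*(i) Each $\nu_s$ is uniform, and $g$ is any activation function.*

*(ii) $\mathcal A$ is a compact box, the critics are continuous in $a$, each $\nu_s$ has support $\mathcal A_c(s)$, and $g(x)=e^{\beta x}$ with $\beta$ sufficiently large.*

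*Proof.* Fix $s$ and put $q=\hat Q(s,\cdot)$. On the window, $q\le Q_1(s,\cdot)\le\mathcal T_{DDPG}(s)$. Averaging gives the right inequality in both cases.

In case (i), $\mu=\mathcal T_{TD3}(s)$ is the unweighted mean of $q$. Since $g$ is non-decreasing, $g(q)(q-\mu)\ge g(\mu)(q-\mu)$ pointwise. Integrating over the window,
$$\bigl(\mathcal T_{GD3}(s)-\mu\bigr)\int g(q)\,da=\int g(q)(q-\mu)\,da\ge g(\mu)\int(q-\mu)\,da=0.\tag{3}$$
This gives the left inequality. For case (ii), see Appendix A. ∎

**Remark 4:** Inequality (3) is equivalent to Condition 1 of Lyu et al., which they verify for linear and exponential activations by differentiation and the Cauchy–Schwarz inequality. That condition thus holds for every activation function.

## 6. Examples

### 6.1 Are the corrections necessary?

Take $\mathcal A=[0,1]$, $q(a)=a$, $g(x)=e^x$, $\beta=1$ and $\epsilon=\frac12$. Then $T=0$ and $F=\frac12$. The printed upper bound in the original Theorem 1 is
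$$\epsilon+T+\frac{|\mathcal A|-1+\ln F}{\beta}=\frac12-\ln2<0,$$
although the gap it bounds is non-negative.

The proviso in Remark 3 cannot be dropped either. Keep $g$ and $\beta$, and take $r=0$, $V_0=0$, $|\mathcal A|=\frac12$, $\epsilon=\frac14$ and $\gamma=0.9$. At $t=1$, the bound in the original Theorem 2 equals $-2.5+\ln2<0$.

### 6.2 Must one radius work for all states?

Let $s$ be uniform on $(0,1)$, and take $\mathcal A=[-1,1]$, $\pi=0$ and $Q_1=Q_2=\max(|a|-s,0)$. The actor is a local maximizer at each state separately, and $\mathcal T_{DDPG}=0$. For every $c>0$ and every activation, (3) shows that $\mathcal T_{GD3}(s)\ge0$, with strict inequality when $s<c$. The right inequality of Theorem 3 fails, so the common radius in Condition L cannot be omitted.

### 6.3 Why not pass through GD2?

The original proof of Theorem 3 uses the claim $\mathrm{bias}(\mathcal T_{GD3})\le\mathrm{bias}(\mathcal T_{GD2})$, its Lemma 3. This can fail, because lowering a Q-value also lowers its weight. Take $\mathcal A=[-1,1]$, $\pi=0$, $c=1$, $g(x)=e^x$, $Q_1=-\mathbf 1_{\{a>0\}}$ and $Q_2=3Q_1$. Then
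$$\mathcal T_{GD3}=-\frac3{1+e^3}\approx-0.14,\qquad\mathcal T_{GD2}=-\frac1{1+e}\approx-0.27.$$
The proof in Section 5 compares GD3 with DDPG directly and does not need this claim.

## 7. Conclusion

Centering the Q-values at their weighted mean proves the error bound for the generalized-activated weighting operator, with a better dependence on the action space. Centering at their unweighted mean proves the comparison with TD3. Like the original theorems, these results concern exact integrals. The sampling error of the implemented algorithms is a separate question.

## Appendix A. Proof of Theorem 3(ii)

Only the left inequality remains. Let $m(s)$ be the maximum of $\hat Q(s,\cdot)$ on $\mathcal A_c(s)$, and put $D=\mathbb E_s[m(s)-\mathcal T_{TD3}(s)]\ge0$.

Suppose $D=0$. For almost every $s$, the continuous non-negative function $m(s)-\hat Q(s,\cdot)$ has zero integral against a measure of full support, so it vanishes on the window. Both estimators then equal $m(s)$.

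Suppose $D>0$. Each window is a box of positive volume, so continuity gives $F>0$ for every $\epsilon>0$. Apply Theorem 1 on the window with $T=0$. Letting $\beta\to\infty$ and then $\epsilon\to0$ shows that $\mathcal T_{GD3}(s)\to m(s)$ for every $s$. By bounded convergence, $\mathbb E_s[m(s)-\mathcal T_{GD3}(s)]<D$ for all large $\beta$, which gives the left inequality. ∎

## References

Asadi, K., Littman, M.L., 2017. An alternative softmax operator for reinforcement learning. *ICML*. arXiv:1612.05628.

Frans, K., Park, S., Abbeel, P., Levine, S., 2025. Diffusion guidance is a controllable policy improvement operator. arXiv:2505.23458.

Fujimoto, S., van Hoof, H., Meger, D., 2018. Addressing function approximation error in actor-critic methods. *ICML*, 1587–1596.

Haldar, R., Mei, L., Lin, G., Xing, Y., Song, Q., 2026. f-GRPO and beyond: Divergence-based reinforcement learning algorithms for general LLM alignment. arXiv:2602.05946.

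Jeong, N., Lee, D., 2024. Finite-time error analysis of soft Q-learning: Switching system approach. arXiv:2403.06366.

Lillicrap, T.P., et al., 2015. Continuous control with deep reinforcement learning. arXiv:1509.02971.

Lyu, J., Yang, Y., Yan, J., Li, X., 2021. Value activation for bias alleviation: Generalized-activated deep double deterministic policy gradients. arXiv:2112.11216.

Pan, L., Cai, Q., Huang, L., 2020. Softmax deep double deterministic policy gradients. *NeurIPS* 33. arXiv:2010.09177.

Pan, L., Cai, Q., Meng, Q., Chen, W., Huang, L., Liu, T.-Y., 2019. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926.

Song, Z., Parr, R.E., Carin, L., 2018. Revisiting the softmax Bellman operator: New benefits and new perspective. arXiv:1812.00456.

Whitehouse, J., Chen, Q., Austern, M., Syrgkanis, V., 2025. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
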